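# True Complexity over Every Modulus: An Exact Criterion and Polynomial Bounds for Nondegenerate Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $L_1,\dots,L_k$ be linear forms over $\mathbb Z_q$ that are pairwise linearly independent modulo every prime dividing $q$. We determine the orders $t$ for which the Gowers norm $\|f_1\|_{U^t}$ controls the average $\mathbb E_v\prod_i f_i(L_i(v))$ of 1-bounded functions on $\mathbb Z_q^n$. We also prove that control, whenever it holds, is polynomial: the average is at most $\|f_1\|_{U^t}^{1/C}$ in absolute value, with $C$ depending on $q$, $t$ and the forms but not on $n$. The modulus may be small or composite, and the other forms may have arbitrarily high complexity.

The criterion is an identity in a free group. For prime $q=p$ it is equivalent to the tensor criterion of Gowers and Wolf lifted to the $p$-adic integers, and also to a statement about exact solutions of a functional equation. This proves, in every characteristic, a corrected form of an inequality conjectured by Manners.

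## 1 Introduction

Many tests used in hardness of approximation query a function at points $L_1(v),\dots,L_k(v)$, where the $L_i$ are linear forms and $v$ is random. Their soundness is governed by averages
$$\Lambda(f_1,\dots,f_k)=\mathbb E_v\, f_1(L_1(v))\cdots f_k(L_k(v)).$$
Samorodnitsky and Trevisan [17] bounded such averages by Gowers norms in their work on boolean MAX $k$-CSP. Guruswami and Raghavendra [8] extended the method to domains of prime size $q$. Their analysis uses a different function at each query, and needs a bound in terms of just one of them.

This raises three questions for a general pattern of queries. Which is the weakest Gowers norm of $f_1$ that controls $\Lambda$ when the other functions are arbitrary? Is the control polynomial? What happens when $q$ is not prime?

We answer all three for *nondegenerate* systems, those whose forms are pairwise independent modulo every prime dividing $q$. We show that $U^t$ controls $f_1$ exactly when the system has a *certificate* of order $t$. This is a word that cancels in a free group when viewed through any of $L_2,\dots,L_k$, but has nonzero weight of a prescribed kind when viewed through $L_1$. A certificate implies
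$$|\Lambda(f_1,\dots,f_k)|\le \|f_1\|_{U^t}^{1/C}$$
on every finite abelian group of exponent dividing $q$ (Theorem 3.1). In particular, any qualitative bound upgrades to a polynomial one.

For prime $q=p$ the answer is linear algebra (Theorem 8.1). Take the matrix whose $i$-th row lists all products $L_i(a_1)\cdots L_i(a_t)$. Gowers and Wolf ask that $(1,0,\dots,0)$ lie in its column span over $\mathbb F_p$. The correct condition asks the same over the $p$-adic integers, after each entry is replaced by its Teichmüller lift. Equivalently, every exact solution of $\sum_i P_i(L_i(v))=0$ with values in $\mathbb R/\mathbb Z$ must have $\deg P_1<t$.

We obtain no useful estimate for $C$, which may depend on $q$. For composite $q$ we do not know whether exact solutions alone decide the question.

### 1.1 Related Work

Gowers and Wolf [5] introduced true complexity and proved their tensor criterion over $\mathbb F_p^n$ for large $p$ [6]. Hatami and Lovett [10] treated control by a single function in large characteristic. Hatami, Hatami and Lovett [9] proved an equidistribution theorem in all characteristics. It settles the symmetric problem, where one order $t$ must serve for all $k$ functions. Their homogeneous non-classical polynomials are close relatives of the lifts in Section 8. None of these arguments gives polynomial bounds.

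The closest work is that of Manners [14], who proved polynomial bounds for the symmetric problem over prime fields. He also handled a single form whose complexity is at most one below that of the system [14, Theorem 1.1.8], and conjectured the general case [14, Conjecture 1.1.7]. That conjecture uses the tensor criterion over $\mathbb F_p$, which must be corrected in small characteristic (Proposition 8.3). Theorem 8.1 proves the inequality with the correct order. Manners also asks whether facts about exact functional equations always yield polynomial inequalities, and Theorem 8.1 says that they do in this problem. We do not obtain the proof by Cauchy–Schwarz alone that he conjectures.

Inverse theorems for the Gowers norms are known with polynomial bounds for $U^4(\mathbb F_p^n)$ [20], with quasipolynomial bounds in high characteristic [15], and qualitatively in bounded exponent [12]. We use none of them. Instead we prove a weak substitute with polynomial bounds, starting from the opening steps of Gowers's argument [4]. Its "symbols" are modelled on those of Green, Tao and Ziegler [7].

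Replacing functions by dual functions is the device used in degree lowering [16] and in Manners's stashing [14]. Certificates are analogues of refutations for entangled XOR games [1, 2]. The commutator argument in Lemma 3.3 is standard for subdirect products [3].

### 1.2 Organization of the paper

Section 2 gives definitions. Section 3 states the main theorem and proves that certificates are necessary. Sections 4 and 5 develop the analytic and combinatorial tools, and Section 6 combines them to prove the polynomial bound. The weak inverse theorem is proved in Section 7. Section 8 treats prime moduli.

## 2 Preliminaries

Fix $q\ge2$ and write $\mathbb Z_q=\mathbb Z/q\mathbb Z$. Throughout, $G$ is a finite abelian group with $qG=0$, and $\widehat G=\mathrm{Hom}(G,\mathbb R/\mathbb Z)$. We write $e(x)=e^{2\pi i x}$, and $\mathcal C$ for complex conjugation. The tuple $y_{-l}$ is $y$ with coordinate $l$ removed.

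### 2.1 Gowers norms and linear forms

For $h\in G^m$ put
$$\Delta_hf(x)=\prod_{\omega\in\{0,1\}^m}\mathcal C^{|\omega|}f(x+\omega\cdot h),\qquad \|f\|_{U^m}^{2^m}=\mathbb E_{x,h}\,\Delta_hf(x).$$
These norms increase with $m$. For 1-bounded functions $b_l$, repeated Cauchy–Schwarz gives the box inequality
$$\Big|\mathbb E_{y\in G^r}F(y)\prod_{l=1}^r b_l(y_{-l})\Big|^{2^r}\le \mathbb E_{y^0,y^1\in G^r}\prod_{\omega\in\{0,1\}^r}\mathcal C^{|\omega|}F(y^\omega),\tag{1}$$
where $y^\omega=(y_l^{\omega_l})_l$. When $F(y)=f(y_1+\dots+y_r)$, the right side is $\|f\|_{U^r}^{2^r}$.

A *form* is a linear map $\mathbb Z_q^d\to\mathbb Z_q$. It also acts as a map $G^d\to G$. A system $\Phi=(L_1,\dots,L_k)$ with $k\ge2$ is *nondegenerate* if $(L_i,L_j):\mathbb Z_q^d\to\mathbb Z_q^2$ is onto whenever $i\ne j$. This is the same as pairwise independence modulo every prime dividing $q$. The average $\Lambda$ is taken over $v\in G^d$.

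**Lemma 2.1.** *If $\Phi$ is nondegenerate and $f_1,\dots,f_k$ are 1-bounded, then $|\Lambda(f_1,\dots,f_k)|\le\|f_i\|_{U^{k-1}}$ for every $i$.*

*Proof.* For $j\neq i$ choose $w_j\in\mathbb Z_q^d$ with $L_i(w_j)=1$ and $L_j(w_j)=0$. Replace $v$ by $v+\sum_{j\ne i}w_jy_j$, fix $v$, and apply (1). ∎

### 2.2 Certificates

Let $\mathrm{Fr}(X)$ be the free group on a set $X$. Given $t\ge1$ and $N$, put $A=\mathbb Z_q^t$ and $\mathcal T=(\mathbb Z_q^N)^t$.

A form $\psi$ on $\mathbb Z_q^N$ sends $T=(a_1,\dots,a_t)\in\mathcal T$ to $\psi(T)=(\psi(a_1),\dots,\psi(a_t))\in A$. This extends to a homomorphism $\psi:\mathrm{Fr}(\mathcal T)\to\mathrm{Fr}(A)$. Likewise a $t$-linear map $\theta:\mathcal T\to\mathbb Z_q$ extends to a homomorphism $\theta:\mathrm{Fr}(\mathcal T)\to(\mathbb Z_q,+)$. We write $\psi^{\otimes t}(T)=\psi(a_1)\cdots\psi(a_t)$.

**Definition 2.2.** A *configuration of order $t$* is a pair $(Y,\theta)$, where $Y$ is a nonempty set of surjective forms on $\mathbb Z_q^N$ and $\theta$ is $t$-linear. A *certificate* for it is an element $z\in\mathrm{Fr}(\mathcal T)$ such that $\psi(z)$ is the identity for every $\psi\in Y$, and $\theta(z)=1\in\mathbb Z_q$. A *certificate of order $t$ for $\Phi$* is one for $(\{L_2,\dots,L_k\},L_1^{\otimes t})$.

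For example, let $k=3$, and choose $a,b$ with $L_2(a)=L_3(b)=0$ and $L_1(a)=L_1(b)=1$. Then $(a,b)\,(0,b)^{-1}(0,0)\,(a,0)^{-1}$ is a certificate of order 2.

A certificate of order $t$ for $\Phi$ gives one of every higher order. Indeed, we may append to each tuple a fixed vector $w$ with $L_1(w)=1$.

### 2.3 Results used without proof

**Fact 2.3** (Balog–Szemerédi–Gowers and Plünnecke–Ruzsa [18, Chapters 2 and 6]). *Let $K\ge2$.*

1. *If a finite subset $X$ of an abelian group has at least $|X|^3/K$ additive quadruples, then some $\Gamma\subseteq X$ has $|\Gamma|\ge K^{-O(1)}|X|$ and $|2\Gamma-2\Gamma|\le K^{O(1)}|X|$.*
2. *Suppose a bipartite graph with $n$ vertices on each side has at least $n^2/K$ edges. Then each side has a subset of size at least $K^{-O(1)}n$, such that any two vertices from opposite subsets are joined by at least $K^{-O(1)}n^2$ paths of length three.*

**Fact 2.4** (Mal'cev [13]). *Every subgroup of a finitely generated nilpotent group is an intersection of subgroups of finite index.*

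**Fact 2.5** ([11, Chapters 1–4]). *The ultrafilters on a semigroup $W$ form a compact right topological semigroup $\beta W\supseteq W$. If $X\in\mathfrak u$ and $X'\in\mathfrak u'$, then $XX'\in\mathfrak u\mathfrak u'$. A homomorphism $W\to W'$ induces a homomorphism $\beta W\to\beta W'$ by push-forward. Every nonempty closed subsemigroup $S\subseteq\beta W$ contains an idempotent $\mathfrak p$ for which $\mathfrak pS\mathfrak p$ is a group.*

## 3 The Criterion

**Theorem 3.1.** *Let $q\ge2$ and $t\ge1$, and let $\Phi$ be a nondegenerate system over $\mathbb Z_q$. The following are equivalent.*

* **(a)** *For every $\varepsilon>0$ there is $\eta>0$ such that, for all $n$ and all 1-bounded $f_1,\dots,f_k$ on $\mathbb Z_q^n$, the bound $\|f_1\|_{U^t}\le\eta$ implies $|\Lambda(f_1,\dots,f_k)|\le\varepsilon$.*
* **(b)** *There is $C=C(q,\Phi,t)$ such that $|\Lambda(f_1,\dots,f_k)|\le\|f_1\|_{U^t}^{1/C}$ for all 1-bounded functions on any finite abelian group of exponent dividing $q$.*
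* **(c)** *$\Phi$ has a certificate of order $t$.*

Fourier expansion on $\mathbb Z_q^k$ turns (b) into the statement needed in a soundness analysis.

**Corollary 3.2.** *Suppose a nondegenerate $\Phi$ has a certificate of order $t$, and let $F_1,\dots,F_k:\mathbb Z_q^n\to\mathbb Z_q$. Replacing the first entry of $(F_i(L_i(v)))_{i\le k}$ by an independent uniform value changes its distribution by at most $q^k\max_{a\ne0}\|e(aF_1/q)\|_{U^t}^{1/C}$ in total variation.*

Clearly (b) implies (a). We prove here that (a) implies (c), and in Section 6 that (c) implies (b).

Put $\theta=L_1^{\otimes t}$. Any map $\pi$ from $A$ to a group extends to $\mathrm{Fr}(A)$. Given a prime $p\mid q$, call $\pi$ an *obstruction modulo $p$* if, for every $z\in\mathrm{Fr}(\mathcal T)$,
$$\pi(L_i(z))=1\ \text{ for all } i\ge2\quad\Longrightarrow\quad\theta(z)\equiv0\pmod p .$$

**Lemma 3.3.** *If a nondegenerate $\Phi$ has no certificate of order $t$, then for some prime $p\mid q$ it has an obstruction with values in a finite nilpotent group.*

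*Proof.* Let $E$ be the quotient of $\mathrm{Fr}(A)$ in which the letter $0$ is made trivial. Let $S\le E^{k-1}$ be the image of $z\mapsto(L_i(z))_{i\ge2}$, and let $Z$ be the kernel of this map.

Suppose $z\in Z$ has $\theta(z)=1$. Substituting $T\mapsto T\,0^{-1}$ in $z$ then gives a certificate, because the endomorphism $\alpha\mapsto\alpha\,0^{-1}$ of $\mathrm{Fr}(A)$ factors through $E$. Hence $\theta(Z)\subseteq p\mathbb Z_q$ for some prime $p\mid q$. So $\theta$ induces a surjection $S\to\mathbb Z/p\mathbb Z$. Let $S_0$ be its kernel.

Fix $i\ge2$. For any other $j\ge2$ and any $\alpha\in A$, nondegeneracy gives $T$ with $L_i(T)=\alpha$ and $L_j(T)=0$. Thus the elements of $S$ that are trivial in coordinate $j$ take every value in coordinate $i$.

Choose $x_1,\dots,x_k\in S$ with arbitrarily prescribed $i$-th coordinates, so that each of the other $k-2$ coordinates is trivial in one of $x_3,\dots,x_k$. The iterated commutator $[x_1,\dots,x_k]$ lies in $S_0$ and is trivial outside coordinate $i$. Therefore $S_0\supseteq\gamma_k(E)^{k-1}$, where $\gamma_k$ is the $k$-th term of the lower central series.

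The group $(E/\gamma_k(E))^{k-1}$ is finitely generated and nilpotent. By Fact 2.4, some subgroup $U\le E^{k-1}$ of finite index contains $S_0$ but not $S$. Since $[S:S_0]=p$, we have $U\cap S=S_0$. Also $U\supseteq R^{k-1}$ for some normal subgroup $R\supseteq\gamma_k(E)$ of finite index in $E$. The map $A\to E/R$ is the required obstruction. ∎

*Proof that (a) implies (c).* Suppose there is no certificate, and let $\pi:A\to\Gamma$ be given by Lemma 3.3. On $G=A^n$ define
$$f_1(x)=e\Big(\frac1p\sum_{b=1}^n x_{b,1}\cdots x_{b,t}\Big),\qquad \mathrm{col}(x)=\pi(x_1)\cdots\pi(x_n).$$
A point $v\in G^d$ is a sequence $T_1,\dots,T_n\in\mathcal T$. For $z=T_1\cdots T_n$ we have $\mathrm{col}(L_i(v))=\pi(L_i(z))$ and $f_1(L_1(v))=e(\theta(z)/p)$. Since $\pi$ is an obstruction, the colours of $L_2(v),\dots,L_k(v)$ determine $f_1(L_1(v))$.

Let $f_2,\dots,f_k$ be the indicators of the colours in the most frequent tuple. Then $|\Lambda|\ge|\Gamma|^{1-k}$. On the other hand $\|f_1\|_{U^t}=\rho^n$ with $\rho<1$, because the $t$-fold difference of $\alpha_1\cdots\alpha_t$ along the basis vectors is $1$. So (a) fails. ∎

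Searching in parallel for a certificate and for a finite obstruction shows that (c) is decidable.

## 4 Symbols and Atoms

Fix a parameter $K\ge2+\log|G|$. *Few* means at most $K^{O(1)}$, and *large* means at least $K^{-O(1)}$ in absolute value. Implied constants in a conclusion may depend on those in the hypotheses, on $q$, and on the orders and forms involved. They never depend on $G$, $K$, the functions, or any shifts. We say that $f$ *correlates* with $\chi$ if $\mathbb E f\chi$ is large.

Let $D\ge1$ and $m=D-1$. A *symbol of order $D$* is a function $\xi:G^m\to\widehat G$. It plays the part of the top multilinear form of a polynomial of degree $D$.

**Definition 4.1.** A symbol is *degenerate* if it has the form $\sum_{l=1}^m\ell_l(h_{-l})$. For $m=0$ this means that it is zero. A symbol is *negligible on* $B\subseteq G^m$ if $B$ is covered by few sets, on each of which it agrees with a degenerate symbol. We write $\xi\approx\xi'$ if $\xi-\xi'$ is negligible on $G^m$. Finally, $\xi$ is *regular* if
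$$\xi(\lambda_1h_1+c_1,\dots,\lambda_mh_m+c_m)\approx\lambda_1\cdots\lambda_m\,\xi(h)\qquad\text{for all }\lambda\in\mathbb Z_q^m,\ c\in G^m.$$

Negligibility is preserved by sums of boundedly many terms, by integer multiples, and by substitutions $h_l\mapsto\lambda_lh_l+c_l$. We also use two tests.

* **(N1)** Fix $l$. If, for $h\in B$, the value $\xi(h)$ lies in a list of few elements depending only on $h_{-l}$, then $\xi$ is negligible on $B$. To see this, partition $B$ by position in the list.
* **(N2)** If $\xi$ is negligible on every outcome of a random set that contains each point of $B$ with large probability, then $\xi$ is negligible on $B$. Indeed, few samples suffice to cover $B$, since $\log|B|\le mK$.

**Definition 4.2.** An *atom of order $D$ with symbol $\xi$* is a function
$$\chi(x)=\mathbb E_{h\in G^m}\ e(\xi(h)\cdot x)\,b_0(h)\prod_{l=1}^m b_l(x+h_l,h_{-l}),\tag{2}$$
where all the $b_l$ are 1-bounded. It is *regular* if $\xi$ is. Let $\mathcal P_D(\xi)$ be the class of linear combinations of such atoms whose coefficients have absolute sum at most $K^{O(1)}$. Put $\mathcal D_m=\mathcal P_{m+1}(0)$.

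Atoms are 1-bounded. One should think of $\mathcal D_m$ as the functions of degree at most $m$. In particular, $\mathcal D_0$ consists of constants. The next lemma is proved in Appendix A.

**Lemma 4.3.**

1. *If $\xi\approx\xi'$, then $\mathcal P_D(\xi)\subseteq\mathcal P_D(\xi')$.*
2. *Let $\xi,\xi'$ be regular, $\chi\in\mathcal P_D(\xi)$ and $\chi'\in\mathcal P_D(\xi')$. Then $\chi\chi'\in\mathcal P_D(\xi+\xi')$, $\ \overline\chi\in\mathcal P_D(-\xi)$, and $\chi(\lambda x+c)\in\mathcal P_D(\lambda^D\xi)$ for $\lambda\in\mathbb Z_q$ and $c\in G$.*
3. *A 1-bounded function has large $U^{m+1}$ norm if and only if it correlates with a member of $\mathcal D_m$, which may be taken to be a single atom.*

The following weak inverse theorem is proved in Section 7.

**Theorem 4.4.** *Let $D\ge1$. A 1-bounded function with large $U^{D+1}$ norm correlates with a regular atom of order $D$.*

We also need a way to conclude that a symbol is negligible.

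**Lemma 4.5.** *Let $\chi$ be an atom of order $j$ with regular symbol $\zeta$. Let $M_1,\dots,M_r$ be forms on $\mathbb Z_q^N$ such that the values of $\theta=\sum_sM_s^{\otimes j}$ generate $\mathbb Z_q$. If $\mathbb E_{v\in G^N}\prod_s\chi(M_s(v)+c_s)$ is large for some $c_s\in G$, then $\zeta\approx0$.*

*Proof.* Put $m=j-1$ and fix $T=(a_0,\dots,a_m)\in(\mathbb Z_q^N)^j$. Expand the $s$-th factor by (2), with its own variable $h^s$. Introduce uniform $y_0,\dots,y_m\in G$ and substitute
$$v\mapsto v+\sum_{l=0}^m a_ly_l,\qquad h^s_l\mapsto h^s_l-M_s(a_l)y_l\quad(1\le l\le m).$$
Every factor $b_l$, for $0\le l\le m$, is now independent of $y_l$. Fixing $v$ and the $h^s$ suitably, we find that
$$\mathbb E_y\ e\big(\eta(y_1,\dots,y_m)\cdot y_0\big)\prod_{l=0}^mB_l(y_{-l})$$
is large for some 1-bounded $B_l$, where
$$\eta(y_1,\dots,y_m)=\sum_sM_s(a_0)\,\zeta\big((h^s_l-M_s(a_l)y_l)_{l=1}^m\big)\approx(-1)^m\theta(T)\,\zeta(y_1,\dots,y_m).$$

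By (1) and orthogonality of characters, $\sum_{\omega\in\{0,1\}^m}(-1)^{|\omega|}\eta(y^\omega)=0$ for a large fraction of the pairs $y^0,y^1\in G^m$. Fixing $y^1$ shows that $\eta$ agrees with a degenerate symbol on a set $B$ of large density. So $\theta(T)\zeta$ is negligible on $B$. By regularity it is negligible on every translate of $B$, and (N2) gives $\theta(T)\zeta\approx0$. As the values $\theta(T)$ generate $\mathbb Z_q$, we get $\zeta\approx0$. ∎

## 5 From Certificates to Cancellation

We will lower degrees by multiplying several copies of an average, pulled back along different linear maps. The next theorem chooses the maps so that the top symbols on the unwanted forms cancel. The resulting configuration again has a certificate, so the step can be repeated.

**Theorem 5.1.** *Suppose a configuration $(Y,\theta)$ of order $t$ on $\mathbb Z_q^N$ has a certificate. Then there are $N'$ and linear maps $\iota_1,\dots,\iota_r:\mathbb Z_q^{N'}\to\mathbb Z_q^N$, not necessarily distinct, with the following properties.*

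1. *For each $\psi\in Y$, every form occurs a multiple of $q$ times in the list $\psi\circ\iota_1,\dots,\psi\circ\iota_r$.*
2. *The set $Y'=\{\psi\circ\iota_u:\psi\in Y,\ u\le r\}$ and the map $\theta'=\sum_u\theta\circ\iota_u$ form a configuration with a certificate.*

*Proof.* Let $z$ be a certificate. Let $W$ be the monoid of *unreduced* words in the letters $T^{\pm1}$, $T\in\mathcal T$, and define $W'$ in the same way from $A$. Each $\psi\in Y$ gives a homomorphism $W\to W'$. Call $w\in W$ *admissible* if $\psi(w)$ reduces to the identity for all $\psi\in Y$.

**Claim.** There are admissible words $w_1,\dots,w_r$ with $\sum_u\theta(w_u)=1$ such that, for each $\psi\in Y$, every element of $W'$ occurs a multiple of $q$ times among $\psi(w_1),\dots,\psi(w_r)$.

Suppose not. Map the free $\mathbb Z_q$-module on the admissible words to $\bigoplus_{\psi}\mathbb Z_q[W']$ by $w\mapsto(\psi(w))_\psi$. Then $\theta$ sends the kernel into a proper ideal, so $(q/p)\theta$ vanishes on the kernel for some prime $p\mid q$. Since $\mathbb Z_q$ is an injective module over itself, there are functions $\Psi_\psi:W'\to\mathbb Z_q$ with
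$$\sum_{\psi\in Y}\Psi_\psi(\psi(w))=\frac qp\,\theta(w)\qquad\text{for all admissible }w.\tag{3}$$

For $x\in\mathrm{Fr}(\mathcal T)$, let $S_x\subseteq\beta W$ consist of the ultrafilters containing the set of words that reduce to $x$. These sets are nonempty, closed and disjoint, and $S_xS_y\subseteq S_{xy}$. By Fact 2.5 there is an idempotent $\mathfrak p\in S_1$ such that $\mathfrak pS_1\mathfrak p$ is a group.

The set $H=\bigcup_x\mathfrak pS_x\mathfrak p$ is a monoid with identity $\mathfrak p$. The product of an element of $\mathfrak pS_x\mathfrak p$ with one of $\mathfrak pS_{x^{-1}}\mathfrak p$ lies in the group $\mathfrak pS_1\mathfrak p$. Hence every element of $H$ has a right inverse, and $H$ is a group.

Define a homomorphism $\sigma:\mathrm{Fr}(\mathcal T)\to H$ by $\sigma(T)=\mathfrak pT\mathfrak p$. Then $\sigma(x)\in S_x$ for all $x$. For $\psi\in Y$, the element
$$\psi(\sigma(T))=\psi(\mathfrak p)\,\psi(T)\,\psi(\mathfrak p)$$
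of the group $\psi(H)\subseteq\beta W'$ depends only on $\psi(T)$. So $\psi\circ\sigma$ factors through $\psi:\mathrm{Fr}(\mathcal T)\to\mathrm{Fr}(A)$. As $z$ is a certificate, $\psi(\sigma(z))=\psi(\mathfrak p)$.

Both $\sigma(z)$ and $\mathfrak p$ contain the set of admissible words. Take the limit of (3) along each. The left sides agree, because the push-forwards under every $\psi$ agree. The right sides are $q/p$ and $0$. This contradiction proves the claim.

We now turn words into linear maps. Let $n$ bound the lengths of the $w_u$, and take
$$\mathbb Z_q^{N'}=(\mathbb Z_q^t)^{2n}\oplus\mathbb Z_q^N.$$
Let $E_b$ and $E'_b$ be the $t$-tuples of basis vectors of blocks $2b-1$ and $2b$. The map $\iota_u$ is the identity on the last summand. It sends $(E_b,E_b')$ to

* $(T,0)$ if the $b$-th letter of $w_u$ is $T$;
* $(0,T)$ if that letter is $T^{-1}$;
* $(0,0)$ if $w_u$ has fewer than $b$ letters.

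For fixed $\psi$, the form $\psi\circ\iota_u$ depends only on the word $\psi(w_u)$. This gives property 1. The last summand makes every such form surjective.

Finally, put $z'=\prod_{b=1}^nE_b(E_b')^{-1}$. Then $(\psi\circ\iota_u)(z')$ is the image of $\psi(w_u)$ under the endomorphism $\alpha\mapsto\alpha\,0^{-1}$ of $\mathrm{Fr}(A)$, so it is the identity. Also $\theta'(z')=\sum_u\theta(w_u)=1$. Thus $z'$ is a certificate. ∎

## 6 The Polynomial Bound

We prove that (c) implies (b) in Theorem 3.1. Assume that $\Phi$ is nondegenerate and has a certificate of order $t$. Put $D_0=\max(k,t)$.

We use two replacement steps. Both change one function and leave the others fixed.

* **(R1)** If $\Lambda(f_1,\dots,f_k)$ is large for 1-bounded functions, it stays large when any one $f_i$ is replaced by a suitable atom in $\mathcal D_{D_0}$.

  Indeed, let $F_i(x)=\mathbb E\big[\prod_{j\ne i}f_j(L_j(v))\mid L_i(v)=x\big]$. Putting $\overline{F_i}$ in place of $f_i$ gives the value $\|F_i\|_2^2\ge|\Lambda|^2$. By Lemma 2.1, $\|F_i\|_{U^{D_0+1}}$ is large. Apply Lemma 4.3(3).

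* **(R2)** Let $\psi$ be a surjective form, $g$ a 1-bounded function, and $D\ge1$. If $\mathbb E_v\,g(v)f(\psi(v))$ is large for some $f\in\mathcal D_D$, then it is large for some regular atom $f$ of order $D$.

  Indeed, $\mathbb E[g\mid\psi(v)=x]$ has large $U^{D+1}$ norm by Lemma 4.3(3). Apply Theorem 4.4.

By multilinearity, a function of $\mathcal D_D$ in a large average may always be replaced by a single atom. We may therefore assume that it is 1-bounded.

**Lemma 6.1.** *Let $j\ge t$, and let $\chi$ be an atom of order $j$ with regular symbol $\zeta$. If $\Lambda(\chi,f_2,\dots,f_k)$ is large for some 1-bounded $f_i$, then $\zeta\approx0$.*

*Proof.* The system has a certificate of order $j$. By (R1) it is enough to prove the following statement for every $D\ge0$.

> Let $(Y,\sum_sM_s^{\otimes j})$ be a configuration on $\mathbb Z_q^N$ with a certificate. If
> $$g(v)=\prod_s\chi(M_s(v)+c_s)\prod_{\psi\in Y}f_\psi(\psi(v))$$
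> has large mean, where $c_s\in G$ and $f_\psi\in\mathcal D_D$, then $\zeta\approx0$.

We induct on $D$. For $D=0$ the $f_\psi$ are constants, and Lemma 4.5 applies.

Let $D\ge1$. Using (R2), replace the $f_\psi$ one at a time by atoms of order $D$ with regular symbols $\xi_\psi$. Take the maps $\iota_u$ from Theorem 5.1. For independent uniform $z_1,\dots,z_r\in G^N$,
$$\mathbb E_{z_1,\dots,z_r}\ \mathbb E_{v'\in G^{N'}}\prod_{u=1}^rg(\iota_u(v')+z_u)=(\mathbb Eg)^r.$$
Fix shifts $z_u$ for which the inner mean is large.

For each $\psi'\in Y'$, collect the factors $f_\psi(\psi'(v')+\psi(z_u))$ over all pairs $(\psi,u)$ with $\psi\circ\iota_u=\psi'$. Each $\psi$ contributes a multiple of $q$ factors, and $q\xi_\psi=0$. By Lemma 4.3(2), their product is $f'_{\psi'}(\psi'(v'))$ for some
$$f'_{\psi'}\in\mathcal P_D(0)=\mathcal D_{D-1}.$$
The remaining factors are shifts of $\chi$ on the forms $M_s\circ\iota_u$, and $\sum_{s,u}(M_s\circ\iota_u)^{\otimes j}=\theta'$. The induction hypothesis now applies to $(Y',\theta')$.

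Only $D_0$ steps are needed. The configurations that arise depend only on $q$, $\Phi$ and $j$, so all implied constants are of the permitted kind. ∎

**Lemma 6.2.** *If $\Lambda(f_1,\dots,f_k)$ is large for 1-bounded functions, then $\Lambda(g,f_2,\dots,f_k)$ is large for some atom $g\in\mathcal D_{t-1}$.*

*Proof.* The function $F_1$ from (R1) has large $U^{D_0+1}$ norm. Suppose that it has large $U^{j+1}$ norm for some $j\ge t$. By Theorem 4.4 it correlates with a regular atom $\chi$ of order $j$, which says that $\Lambda(\chi,f_2,\dots,f_k)$ is large. Lemmas 6.1 and 4.3(1) give $\chi\in\mathcal D_{j-1}$, so $F_1$ has large $U^j$ norm.

Descending in this way, we find that $\|F_1\|_{U^t}$ is large. Now apply Lemma 4.3(3). ∎

Lemma 6.2 produces a function of low degree that can stand in for $f_1$. It remains to draw a conclusion about $f_1$ itself.

*Proof that (c) implies (b).* We show by induction on $D\ge t-1$ that if $f_1$ is 1-bounded, $f_2,\dots,f_k\in\mathcal D_D$, and $\Lambda(f_1,\dots,f_k)$ is large, then $\|f_1\|_{U^t}$ is large.

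Let $D=t-1$. Choose $w$ with $L_1(w)=1$, and write $v=wx+v'$ with $L_1(v')=0$. For some $v'$, the function $f_1$ correlates with $\prod_{i\ge2}f_i(L_i(w)x+L_i(v'))$. This product lies in $\mathcal D_{t-1}$, so Lemma 4.3(3) applies.

Let $D\ge t$. By (R2), replace $f_2,\dots,f_k$ by regular atoms $\chi_2,\dots,\chi_k$ of order $D$. Lemma 6.2 gives an atom $g\in\mathcal D_{t-1}$ with $\Lambda(g,\chi_2,\dots,\chi_k)$ large. For $z\in G^d$ put
$$f_1'(x)=f_1(x)\,\overline{g(x+L_1(z))},\qquad f_i'(x)=\chi_i(x)\,\overline{\chi_i(x+L_i(z))}\quad(i\ge2).$$
Then
$$\mathbb E_z\,\Lambda(f_1',\dots,f_k')=\Lambda(f_1,\chi_2,\dots,\chi_k)\,\overline{\Lambda(g,\chi_2,\dots,\chi_k)},$$
so $\Lambda(f_1',\dots,f_k')$ is large for some $z$. By Lemma 4.3(2), $f_i'\in\mathcal D_{D-1}$ for $i\ge2$. By induction, $f_1'$ has large $U^t$ norm, and so it correlates with a member of $\mathcal D_{t-1}$. Since $g\in\mathcal D_{t-1}$, the same is true of $f_1$. This completes the induction.

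Now take any 1-bounded functions with $\delta=|\Lambda(f_1,\dots,f_k)|>0$, and set $K=(2+\log|G|)/\delta$. By (R1) and the case $D=D_0$, we have $\|f_1\|_{U^t}\ge K^{-C}$ with $C=C(q,\Phi,t)$. Applying this to the tensor powers $f_i^{\otimes n}$ on $G^n$ gives
$$\|f_1\|_{U^t}^{\,n}\ge\Big(\frac{\delta^n}{2+n\log|G|}\Big)^{C}.$$
Taking $n$-th roots and letting $n\to\infty$, we obtain $\|f_1\|_{U^t}\ge\delta^C$. ∎

## 7 Gowers Norms and Regular Symbols

*Proof of Theorem 4.4.* Let $f$ be the given function and put $m=D-1$. We have
$$\|f\|_{U^{m+2}}^{2^{m+2}}=\mathbb E_{h\in G^m}\|\Delta_hf\|_{U^2}^4.$$
Hence there are a set $B\subseteq G^m$ of large density and a map $\xi:B\to\widehat G$ such that
$$\mathbb E_x\,\Delta_hf(x)\,e(\xi(h)\cdot x)\quad\text{is large for every }h\in B.\tag{4}$$
If $m=0$ we are done. Otherwise, we will find a subset $B'\subseteq B$ of large density and a regular symbol agreeing with $\xi$ on $B'$.

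This suffices. Let $b_0$ be $1_{B'}$ times the phase that makes (4) positive. Then $f$ correlates with
$$\mathbb E_h\,e(\xi(h)\cdot x)\,b_0(h)\prod_{\omega\ne0}\mathcal C^{|\omega|}f(x+\omega\cdot h).\tag{5}$$
This is an atom, because a factor with $\omega_l=1$ is a function of $(x+h_l,h_{-l})$.

**Step 1: structure on lines.** A *line in direction $l$* is obtained by fixing $h_{-l}$, and we identify it with $G$. We shrink $B$, keeping its density large, until it has this property:

> $(*)$ On every line and for every $z\in G$, the expression $\xi(a)-\xi(b)-\xi(c)$ takes few values as $a,b,c$ range over points of $B$ on the line with $a-b-c=z$.

The property passes to subsets, so we may treat one direction at a time. Discard the lines on which $B$ has less than half its average density. On a remaining line put $g=\Delta_{h_{-l}}f$ and $\beta_u(a)=1_B(a)e(-\xi(a)\cdot u)$. By (4), the quantity
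$$\mathbb E_a1_B(a)\big|\mathbb E_x\Delta_ag(x)e(\xi(a)\cdot x)\big|^2=\mathbb E_{u}\mathbb E_{x,a}\,\Delta_ug(x)\,\overline{\Delta_ug(x+a)}\,\beta_u(a)$$
is large. By (1) it is at most $\mathbb E_u\|\beta_u\|_{U^2}$. Moreover, $|G|^3\,\mathbb E_u\|\beta_u\|_{U^2}^4$ is the number of additive quadruples in the graph of $\xi$ on this line.

Fact 2.3(1) gives a subset $\Gamma$ of the graph with $|\Gamma|\ge K^{-O(1)}|G|$ and $|2\Gamma-2\Gamma|\le K^{O(1)}|G|$. Keep only the corresponding points of $B$. If $Z$ is the set of values in $(*)$, then $\Gamma+(\{z\}\times Z)\subseteq2\Gamma-2\Gamma$. Since $\Gamma$ is a graph, the left side has $|\Gamma||Z|$ elements. This proves $(*)$.

Fixing $c$ in $(*)$ shows also that $\xi(a)-\xi(b)$ takes few values on each line once $a-b$ is given.

**Step 2: translations.** Write $h\sim h'$ if $B$ contains all $2^m$ points obtained by taking each coordinate from $h$ or from $h'$. By (1) with $F=1_B$, a large fraction of pairs are related. By Fact 2.3(2) there is $B'\subseteq B$ of large density such that any two points of $B'$ are joined by at least $K^{-O(1)}|G|^{5m}$ walks of length six in this relation.

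For fixed $s$, the function $\xi(h+s)-\xi(h)$ is negligible on $\{h:h\sim h+s\}$. To see this, change one coordinate at a time, and apply Step 1 and (N1) to each of the $m$ differences.

Now fix $c\in G^m$, and choose $s_1,\dots,s_6$ uniformly subject to $\sum s_i=c$. The function $\xi(h+c)-\xi(h)$ is negligible on the set of $h$ from which these increments form a walk. This random set contains each point of $B'\cap(B'-c)$ with large probability. By (N2), $\xi(h+c)-\xi(h)$ is negligible on $B'\cap(B'-c)$.

**Step 3: extension.** Few translates of $B'$ cover $G^m$. So we can choose $s(h)$, taking few values and vanishing on $B'$, with $h+s(h)\in B'$ for all $h$. Outside $B'$, redefine $\xi(h)=\xi(h+s(h))$. Partitioning $G^m$ according to $(s(h),s(h+c))$ and using Step 2 gives
$$\xi(h+c)\approx\xi(h)\qquad\text{for every }c\in G^m.\tag{6}$$

**Step 4: additivity.** Write $\lambda h=(\lambda_1h_1,\dots,\lambda_mh_m)$. Let $\lambda,\lambda',\lambda''\in\mathbb Z_q^m$ agree outside coordinate $l$, with $\lambda_l=\lambda'_l+\lambda''_l$. Choose $c,c',c''\in G^m$ uniformly subject to agreeing outside coordinate $l$.

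For each $h$, the points $\lambda h+c$, $\lambda'h+c'$ and $\lambda''h+c''$ are three independent uniform points on a uniform line in direction $l$. By convexity, all three lie in $B'$ with large probability.

Fix $c,c',c''$. On the set of $h$ for which all three points lie in $B'$, the function
$$\xi(\lambda h+c)-\xi(\lambda'h+c')-\xi(\lambda''h+c'')$$
is negligible, by (N1) and $(*)$ with $z=c_l-c_l'-c_l''$. By (6) we may remove the shifts. Then (N2) gives
$$\xi(\lambda h)\approx\xi(\lambda'h)+\xi(\lambda''h).$$
Boundedly many applications yield $\xi(\lambda h)\approx\lambda_1\cdots\lambda_m\xi(h)$. Together with (6), this shows that $\xi$ is regular. ∎

## 8 Prime Moduli

Let $q=p$ be prime, and let $\mathcal O$ be the ring of $p$-adic integers. The Teichmüller lift $\langle\alpha\rangle\in\mathcal O$ of $\alpha\in\mathbb F_p$ is the solution of $x^p=x$ congruent to $\alpha$. It is multiplicative.

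**Theorem 8.1.** *For a nondegenerate system over $\mathbb F_p$, conditions (a)–(c) of Theorem 3.1 are equivalent to each of the following.*

* **(d)** *If $P_1,\dots,P_k:\mathbb F_p^t\to\mathbb R/\mathbb Z$ satisfy $\sum_iP_i(L_i(v))=0$ for all $v\in(\mathbb F_p^t)^d$, then all $t$-fold differences of $P_1$ vanish.*
* **(e)** *There is $\tau:\mathcal T\to\mathcal O$ such that $\sum_T\tau(T)\,\langle L_i^{\otimes t}(T)\rangle$ equals $1$ for $i=1$ and $0$ for $i\ge2$.*

*Proof.* **(a) implies (d).** The functions $e(P_i)^{\otimes n}$ have $\Lambda=1$ for every $n$. So (a) forces $\|e(P_1)\|_{U^t}=1$, which is the conclusion of (d).

**(d) implies (e).** Suppose $(1,0,\dots,0)$ is outside the $\mathcal O$-span of the vectors $(\langle L_i^{\otimes t}(T)\rangle)_i$. The span is closed, so this remains true modulo some $p^N$. By duality there are integers $c_i$, with $c_1\not\equiv0\pmod{p^N}$, such that
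$$\sum_ic_i\langle L_i^{\otimes t}(T)\rangle\equiv0\pmod{p^N}\qquad\text{for all }T.$$
The functions $P_i(\alpha)=c_i\langle\alpha_1\cdots\alpha_t\rangle/p^N \bmod 1$ solve the equation in (d). The $t$-fold difference of $P_1$ at $0$ along the basis vectors is $c_1/p^N\ne0$.

**(e) implies (c).** Suppose there is no certificate. By Lemma 3.3, we may take an obstruction $\pi:A\to\Gamma$ with $\Gamma$ finite, nilpotent and of least possible order.

Write $\Gamma=\Gamma_p\times\Gamma'$, where $\Gamma_p$ is the Sylow $p$-subgroup. If the images of $z$ are trivial in $\Gamma_p$, then those of $z^{|\Gamma'|}$ are trivial in $\Gamma$, so $\theta(z)=0$. Hence $\Gamma=\Gamma_p$ by minimality. Choose $N\ge1$ with $p^N\ge|\Gamma|$.

For $\lambda\in\mathbb F_p^*$ choose integers $n(\lambda)\equiv\langle\lambda\rangle^{-1}/(p-1)\pmod{p^N}$, and put $n(0)=-\sum_{\lambda\ne0}n(\lambda)$. Then $\sum_\lambda n(\lambda)\lambda=1$ in $\mathbb F_p$. Moreover, every function $u$ from $\mathbb F_p$ to an abelian group killed by $p^N$ satisfies
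$$\sum_\lambda n(\lambda)\,u(\lambda\alpha)=\langle\alpha\rangle\sum_\lambda n(\lambda)\,u(\lambda).\tag{7}$$
This is immediate for $\alpha\in\{0,1\}$. Otherwise $p$ is odd, $n(0)\equiv0\pmod{p^N}$, and (7) follows by a change of variable.

Using a fixed order of the factors, define
$$\pi'(\alpha)=\prod_{\lambda\in\mathbb F_p^t}\pi(\lambda_1\alpha_1,\dots,\lambda_t\alpha_t)^{n(\lambda_1)\cdots n(\lambda_t)}.$$
The same product, formed with the tuples $(\lambda_1a_1,\dots,\lambda_ta_t)$, defines an endomorphism $\rho$ of $\mathrm{Fr}(\mathcal T)$. It satisfies $\pi'(L_i(z))=\pi(L_i(\rho z))$ and $\theta(\rho z)=\theta(z)$. So $\pi'$ is an obstruction, and by minimality its values generate $\Gamma$.

Applying (7) in each coordinate gives
$$\pi'(\alpha)=\pi'(1,\dots,1)^{\langle\alpha_1\cdots\alpha_t\rangle}\tag{8}$$
in the abelianization of $\Gamma$. A nilpotent group with cyclic abelianization is cyclic, so (8) holds in $\Gamma$.

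Approximate the $\tau(T)$ of (e) by integers modulo $p^N$, and put $z=\prod_TT^{\tau(T)}$. By (8), $\pi'(L_i(z))=1$ for all $i\ge2$. But $\theta(z)=1$, a contradiction. ∎

**Remark 8.2.** Reducing (e) modulo $p$ gives the Gowers–Wolf condition that $L_1^{\otimes t}$ lies outside the span of the other $L_i^{\otimes t}$. The converse holds when $p\ge k-1$. In that case Lemma 2.1 shows that the $P_i$ in (d) have degree less than $p$, so they are classical polynomials up to constants [19]. Polarizing their homogeneous parts of each degree $j\ge t$ shows that those of $P_1$ vanish.

We end with two families that show the effect of the lift. For $a,b\in\{0,1\}^n$ let
$$L_{a,b}(x,y,z)=x+\sum_la_ly_l+\sum_lb_lz_l.$$
These forms are among the queries of the affine subspace test of [8], and any two are independent. Take $L_1=L_{\mathbf 1,\mathbf 1}$, and let $a\cdot b$ denote the integer inner product.

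**Proposition 8.3.** *Let $p$ be any prime.*

1. *Let $0\le r<n$ with $r\not\equiv n\pmod p$. If the other forms are those with $a\cdot b=r$, then $U^2$ controls $f_1$ with a polynomial bound.*
2. *Let $s\ge2$, and let $n+1$ be a power of $p$ that is at least $p(p-1)(s+1)$. If the other forms are those with $a\cdot b\equiv0\pmod p$, then the Gowers–Wolf condition holds at order $2$, but $U^s$ does not control $f_1$.*

*Proof.* For part 1, the lifts of the coefficients of $L_{a,b}$ are the integers $1,a_l,b_l$. So the quadratic $(a\cdot b-r)/(n-r)$ verifies (e).

For part 2, the quadratic $-a\cdot b$ verifies the Gowers–Wolf condition. Suppose (e) holds at order $s$, and put
$$Q(a,b)=\sum_T\tau(T)\langle L_{a,b}^{\otimes s}(T)\rangle.$$

Every $m$-fold difference of a function $\mathbb F_p^s\to\mathcal O$ has $p$-adic valuation at least $m/(p-1)-s$. Indeed, it is an integer combination of monomials of degree at least $m$ in the $s$ coordinate difference operators, and each of these operators satisfies $\partial^p\in p\,\partial\,\mathbb Z[\partial]$. Since $L_{a,b}(T)$ is affine in $(a,b)$, the same bound holds for differences of $Q$ in $m$ distinct coordinates.

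Let $[ij]_l$ denote evaluation at $(a_l,b_l)=(i,j)$, and put $\nabla_l=[11]_l-[10]_l-[01]_l+[00]_l$. For $I,J\subseteq\{1,\dots,n\}$ define
$$Q_I=\Big(\prod_{l\in I}\nabla_l\prod_{l\notin I}[11]_l\Big)Q,\qquad R(J)=\sum_{I\subseteq J}(-1)^{|I|}Q_I.$$
Then $R(J)$ applies $[10]_l+[01]_l-[00]_l$ for $l\in J$, and $[11]_l$ elsewhere. It therefore involves only points with $a\cdot b=n-|J|$. Hence $R(\emptyset)=1$, and $R(J)=0$ when $|J|\equiv-1\pmod p$.

The average of $R(J)$ over sets of size $X$ is the polynomial
$$\bar R(X)=\sum_{j=0}^n\kappa_j\,X(X-1)\cdots(X-j+1),\qquad\kappa_j=\frac{(-1)^j}{j!\binom nj}\sum_{|I|=j}Q_I.$$
Each $\binom nj$ is a $p$-adic unit, $j!$ has valuation at most $j/(p-1)$, and $Q_I$ is a $2j$-fold difference. So $\kappa_j\in p\mathcal O$ for $j\ge N:=(p-1)(s+1)$.

Thus the quotient of $\bar R$ by any monic integer polynomial of degree $N$ lies in $p\mathcal O[X]$. But $\bar R$ is divisible by $\prod_{i=1}^N(X-ip+1)$. It follows that $\bar R(0)\in p\mathcal O$, contradicting $\bar R(0)=1$. ∎

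The systems in part 1 contain a boolean cube of dimension $n-r$, so their complexity can be arbitrarily large while $p$ stays fixed. For $n-r\ge4$, Theorems 1.1.5 and 1.1.8 of [14] do not give $U^2$ control for them.

## A Proof of Lemma 4.3

By linearity it is enough to treat single atoms.

**Part 1.** Partition $G^m$ into few sets, on each of which $\xi-\xi'=\sum_l\ell_l(h_{-l})$. Split (2) accordingly, absorbing the indicator of each part into $b_0$. Now write
$$e(\ell_l(h_{-l})\cdot x)=e\big(\ell_l(h_{-l})\cdot(x+h_l)\big)\,e(-\ell_l(h_{-l})\cdot h_l).$$
The first factor is absorbed into $b_l$ and the second into $b_0$. Each part gives an atom with symbol $\xi'$.

**Part 2.** In a product of two atoms with variables $h$ and $h'$, substitute $h'=h+s$. The product becomes an average over $s$ of atoms with symbols
$$\xi(h)+\xi'(h+s)\approx\xi(h)+\xi'(h).$$
In $\chi(\lambda x+c)$, replace $h$ by $\lambda h+s$ with $s$ uniform. This gives an average of atoms with symbols $\lambda\,\xi(\lambda h+s)\approx\lambda^D\xi(h)$. Part 1 finishes both cases. Conjugating (2) negates the symbol.

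**Part 3.** Let $\chi$ be an atom with symbol $0$. In $\mathbb Ef\chi$ substitute $x=y_0+\dots+y_m$ and $h_l=-y_l$. Then $b_l$ does not depend on $y_l$, so (1) gives $|\mathbb Ef\chi|\le\|f\|_{U^{m+1}}$.

Conversely, take the atom (5) with $\xi=0$ and $b_0(h)=\overline{\mathbb E_x\Delta_hf(x)}$. Its correlation with $f$ is
$$\mathbb E_h|\mathbb E_x\Delta_hf(x)|^2=\|f\|_{U^{m+1}}^{2^{m+1}}.$$
∎
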